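# The Doubly Exponential Cost of Inexact Evaluations for Inverse Strongly Monotone Variational Inequalities in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study variational inequalities with an inverse strongly monotone operator on a bounded convex set, when each evaluation of the operator may carry an arbitrary error of norm at most $\delta$. For normalized problems in any Banach space, we give a method that reaches Minty gap $\varepsilon+2\delta$ after $\exp\exp O(1/\varepsilon)$ evaluations. The second exponential cannot be removed. Suppose that the dual space has no finite cotype and that $\delta$ is a fixed positive fraction of $\varepsilon$, however small. Then every deterministic or randomized method that evaluates the operator at feasible points needs $\exp\exp(c\,\varepsilon^{-1/6})$ evaluations in the worst case, where $c$ depends on the fraction. With exact values, one exponential suffices. We also prove that the gap of simplicial decomposition tends to zero in every Banach space, and that its worst-case iteration count is doubly exponential even in exact arithmetic. The lower bounds rest on a nonlinear approximation of the $d\times d$ Gossez matrix whose inverse strong monotonicity constant is a negative power of $\log\log d$.

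**Keywords:** variational inequality problem; inverse strongly monotone mapping; inexact oracle; simplicial decomposition; Gossez operator

**MSC:** 47H05; 47J20; 90C60

## 1. Introduction

Let $Y$ be a real Banach space with dual $Y^*$, and let $X\subset Y$ be nonempty, bounded and convex. We assume no smoothness or uniform convexity of the norm.

The generalized mixed variational-like inequality problem asks for $x\in X$ such that
$$\mathfrak h(z,x;x)+b(x,z)-b(x,x)\ge0,\quad\forall z\in X. \tag{1}$$
Take $\mathfrak h(z,x;w)=\langle Dw,z-x\rangle$ with $D:X\to Y^*$, and $b(x,z)=\varphi(z)$. Then (1) is a mixed variational inequality. For $\varphi=0$ it is the variational inequality problem (VIP) of Hartman and Stampacchia [1]:
$$\langle Dx,z-x\rangle\ge0,\quad\forall z\in X. \tag{2}$$

In 1984, Lawphongpanich and Hearn [2] applied simplicial decomposition to (2). Without deletion of columns, it reads
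$$\left\{\begin{array}{l}Z_0=\{x_0\}\subset X,\\ x_n\text{ solves (2) with }X\text{ replaced by }\operatorname{conv}Z_n,\\ z_n\in\operatorname{argmin}_{z\in X}\langle Dx_n,z\rangle,\qquad Z_{n+1}=Z_n\cup\{z_n\}.\end{array}\right. \tag{3}$$

In 2008, Iiduka and Takahashi [3] treated inverse strongly monotone operators in 2-uniformly convex, uniformly smooth spaces. They used the step
$$x_{n+1}=\Pi_XJ^{-1}(Jx_n-\lambda_nDx_n),$$
where $J$ is the duality mapping and $\Pi_X$ is the generalized projection; see also Nakajo [4]. In 2024, Farid and Aldosary [5] combined this step with inertia, problem (1) and multivalued fixed point constraints. Their paper is our starting point, although we use none of its results. The admissible step sizes in these schemes shrink with the convexity constant of the space, and the values of $D$ are exact.

Errors proportional to the target accuracy are known to be harmless in two settings. If $X$ carries a strongly convex function of bounded range, mirror-prox has polynomial complexity and tolerates bias [6,7]. If $D$ is a gradient, the Frank–Wolfe method needs $O(1/\varepsilon)$ evaluations in any norm and also tolerates such errors [8,9].

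For operators that are not gradients, Hough [10] and Harks [11] recently proved convergence results and rates for Frank–Wolfe iterations in Euclidean spaces. Assos et al. [12] bounded the running time of the double oracle method, the analogue of (3) for games, in terms of a threshold dimension that is assumed to be finite.

**Question:** What does it cost to solve an inverse strongly monotone VIP when the values of the operator are inexact and no convexity constant of the space is available?

**Explanations:** The cost is doubly exponential. For normalized problems we prove the following.

1. With errors of norm at most $\delta$, Minty gap $\varepsilon+2\delta$ can be reached in every Banach space with $\exp\exp O(1/\varepsilon)$ evaluations.
2. If $Y^*$ has no finite cotype and $\delta/\varepsilon\in(0,1]$ is fixed, then $\exp\exp(c\,\varepsilon^{-1/6})$ evaluations at feasible points are necessary for small $\varepsilon$. Exact values allow $\exp O(1/\varepsilon)$, so the errors cost a whole additional exponential.
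3. The gap of (3) tends to zero in every Banach space. Its worst-case iteration count is doubly exponential, even with exact data.

The lower bounds come from Theorem 1, which concerns the matrix $(\operatorname{sgn}(j-i))$ of Gossez [13]. Its $d\times d$ section has Hilbert space factorization norm of order $\log d$; compare [14]. We show that it has nonlinear uniform approximations on the simplex whose inverse strong monotonicity constant decays only like a power of $\log\log d$.

Some ideas are borrowed. Passing from the leaves of a binary tree to its levels is the idea of the stepping-up lemma in Ramsey theory [15] and of private learning of thresholds [16]. Our bilinear estimate uses dyadic chaining and Young's comparison of Riemann sums [17]. The output of our algorithm is an accuracy certificate in the sense of [18], and hiding a chain from a method is a standard device [19].

The results have limits. We count evaluations of $D$ only, and the errors are adversarial. The exponents $1/6$ and $1$ do not match. We treat (2) and its mixed form, but not general trifunctions or fixed point constraints.

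Section 2 contains definitions and three lemmas. Section 3 proves the main theorems, Section 4 gives an example, and Section 5 concludes.

## 2. Preliminaries

**Definition 1.** A mapping $D:X\to Y^*$ is *$\sigma$-inverse strongly monotone* ($\sigma$-ism), where $\sigma>0$, if
$$\langle Dx-Dy,x-y\rangle\ge\sigma\|Dx-Dy\|^2,\quad\forall x,y\in X.$$

Such a mapping is $1/\sigma$-Lipschitz, hence bounded on $X$. Rescaling $X$ and $D$ therefore gives the following normalization.

**Assumption 1.** $\operatorname{diam}X\le1$, the mapping $D$ is $1$-ism, and $\|Dx\|\le1$ on $X$.

The strong gap and the Minty gap are
$$\operatorname{Gap}(x)=\sup_{z\in X}\langle Dx,x-z\rangle,\qquad \operatorname{gap}(x)=\sup_{z\in X}\langle Dz,x-z\rangle .$$
Under Assumption 1 we have $0\le\operatorname{gap}\le\operatorname{Gap}\le2\sqrt{\operatorname{gap}}$. For the last inequality, test the Minty gap at $x+t(z-x)$ to get $\operatorname{Gap}(x)\le\operatorname{gap}(x)/t+t$ for $0<t\le1$.

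A *$\delta$-oracle* answers a query $x\in X$ with some $g\in Y^*$ satisfying $\|g-Dx\|\le\delta$. A *method* knows $Y$, $X$, $\varepsilon$ and $\delta$, makes adaptive queries in $X$, and outputs a point of $X$. It may be randomized, and its other computations are unrestricted.

**Definition 2.** The space $Y$ has *property (P)* if for every finite set $\Omega$ there are $x_\omega\in Y$ and $f_\omega\in Y^*$, $\omega\in\Omega$, forming a biorthogonal system with
$$\|x_\omega\|\le\tfrac12,\qquad\Big\|\sum_\omega t_\omega f_\omega\Big\|\le8\max_\omega|t_\omega|\quad\text{for all scalars }t_\omega .$$

The spaces $\ell_1$ and $L^1[0,1]$ have (P). So does the reflexive, smooth and strictly convex space $(\bigoplus_k\ell_{1+1/k})_{\ell_2}$.

More generally, (P) holds whenever $Y^*$ has no finite cotype. By the Maurey–Pisier theorem [20], $Y^*$ then contains functionals with $\max|t_\omega|\le\|\sum t_\omega f_\omega\|\le2\max|t_\omega|$. Helly's lemma gives biorthogonal vectors of norm at most $2$. Divide the vectors by $4$ and multiply the functionals by $4$.

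In Lemmas 1 and 2, Assumption 1 is in force, $x_0\in X$ is fixed, and
$$0<\varepsilon\le1,\qquad k=\lfloor14/\varepsilon\rfloor,\qquad M=2^k. \tag{4}$$

Consider a list $z_1,\dots,z_M\in X$. For $0\le i<M$, write $i=2^{k_1}+\dots+2^{k_s}$ with $k_1>\dots>k_s$. Split $z_1,\dots,z_i$ into consecutive groups of these lengths, with means $b_1,\dots,b_s$. Put
$$v_i=\sum_{l=1}^s2^{-l}b_l,\qquad m_i=2^{-s},\qquad p_i=v_i+m_ix_0\in X .$$
Thus $v_0=0$ and $m_0=1$. Also $m_i\ge1/M$, and $p_i$ depends only on $z_1,\dots,z_i$.

**Lemma 1.** *Let $Z\subset X$ contain $z_1,\dots,z_M$, and suppose that*
$$\langle Dp_i,z_{i+1}-z\rangle\le1/M,\quad\forall z\in Z,\ 0\le i<M. \tag{5}$$
*Then the mean $y$ of the list satisfies $\langle Dy,y-z\rangle\le\varepsilon$ for all $z\in\operatorname{conv}Z$.*

**Proof.** For $x\in X$ and $b\in\operatorname{conv}Z$, let $\Gamma(x,b)=\sup_{z\in Z}\langle Dx,b-z\rangle$. This function is nonnegative and affine in $b$, and
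$$|\Gamma(x,b)-\Gamma(x',b)|\le\|Dx-Dx'\|.$$
Let $E=\{i+1,\dots,i+2^h\}\subset\{1,\dots,M\}$, where $2^h$ divides $i$. Let $b_E$ be the mean of the corresponding entries, and put $y_E=v_i+m_ib_E$. We prove by induction on $h$ that
$$\Gamma(y_E,b_E)\le\frac{14\,m_i}{h+7}. \tag{6}$$
For $h=0$ we have $\|y_E-p_i\|\le m_i$, so (5) gives $\Gamma(y_E,b_E)\le1/M+m_i\le2m_i$.

Let $h\ge1$. Let $E',E''$ be the halves of $E$, with means $b',b''$. Put $m=m_i$, $t=14/(h+6)$, $x=y_E$ and $x'=y_{E'}$. The index $i''=i+2^{h-1}$ has $v_{i''}=v_i+\frac m2b'$ and $m_{i''}=\frac m2$. Hence $y_{E''}=x$, and the induction hypothesis gives
$$\Gamma(x',b')\le mt,\qquad\Gamma(x,b'')\le mt/2 .$$
Define $\tau$ by $m\tau=\Gamma(x,b')-\Gamma(x',b')$. Since $x-x'=\frac m2(b''-b')$,
$$m^2\tau^2\le\|Dx-Dx'\|^2\le\frac m2\big(\Gamma(x,b'')-\Gamma(x',b'')-m\tau\big)\le\frac{m^2}2\Big(\frac t2-\tau\Big).$$
So $\tau\le\tau_0$, where $\tau_0\in(0,\frac12]$ solves $2\tau_0+4\tau_0^2=t$. Therefore
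$$\Gamma(x,b_E)\le m\Big(\frac{3t}4+\frac{\tau_0}2\Big)=mt',\qquad t'=2\tau_0+3\tau_0^2 .$$
Finally,
$$\frac1{t'}-\frac1t=\frac1{(2+3\tau_0)(2+4\tau_0)}\ge\frac1{14},$$
which proves (6). The case $h=k$ is the assertion. $\square$

**Remark 1.** With exact values, one can choose the $z_{i+1}$ successively so that (5) holds for $Z=X$. This gives $\operatorname{Gap}(y)\le\varepsilon$ after at most $2^{14/\varepsilon}$ evaluations, which is our benchmark. Condition (5), however, demands exponentially small errors. The next lemma lets us use Lemma 1 without verifying (5).

**Lemma 2.** *Let $Z_0\subset\dots\subset Z_n$ be nonempty finite subsets of $X$, with $n\ge(M+1)^M$. Then there are $j<n$ and a mean $y$ of $M$ points of $Z_j$, repetitions allowed, such that*
$$\langle Dy,y-z\rangle\le\varepsilon,\quad\forall z\in\operatorname{conv}Z_{j+1}.$$

**Proof.** Give each list in $X^M$ the label $(\ell_0,\dots,\ell_{M-1})\in\{0,\dots,M\}^M$, where
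$$\ell_i=\Big\lfloor M\sup_{z\in X}\langle Dp_i,z_{i+1}-z\rangle\Big\rfloor .$$
Let $\ell(Z)$ be the lexicographically least label of a list in $Z^M$. A list in $Z^M$ with this label satisfies (5). Otherwise, replacing $z_{i+1}$ by a violating $z$ would lower $\ell_i$ and preserve the earlier entries of the label.

The labels $\ell(Z_j)$ are nonincreasing, so $\ell(Z_j)=\ell(Z_{j+1})$ for some $j<n$. A minimizing list in $Z_j^M$ then also minimizes over $Z_{j+1}^M$. Apply Lemma 1 with $Z=Z_{j+1}$. $\square$

Let $\Delta_d$ be the probability simplex in $\ell_1^d$, with vertices $\mathbf 1_1,\dots,\mathbf 1_d$. For $\eta\in\mathbb R^d$ write $\eta(I)=\sum_{i\in I}\eta_i$. The Gossez matrix is defined by
$$(G\mu)_i=\sum_j\operatorname{sgn}(j-i)\,\mu_j .$$

**Lemma 3.** *Let $F:\Delta_d\to\ell_\infty^d$ be $\sigma$-ism, with $\sigma\le1$ and $\|F\mu\|_\infty\le2$. Take a system as in Definition 2, a map $\chi:\Omega\to\{1,\dots,d\}$ and $0<\lambda\le\sigma/64$. On $X=\operatorname{conv}\{x_\omega\}$ define*
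$$\mu(x)_i=\sum_{\chi(\omega)=i}f_\omega(x),\qquad Dx=\lambda\sum_\omega\big(F\mu(x)\big)_{\chi(\omega)}f_\omega .$$
*Then Assumption 1 holds, and $\langle Dx,y\rangle=\lambda\langle F\mu(x),\mu(y)\rangle$ for $x,y\in X$.*

**Proof.** The identity and the bounds on $\operatorname{diam}X$ and $\|Dx\|$ are immediate. Moreover,
$$\|Dx-Dy\|^2\le64\lambda^2\|F\mu(x)-F\mu(y)\|_\infty^2\le\frac{64\lambda}\sigma\langle Dx-Dy,x-y\rangle .\qquad\square$$

## 3. Main Results

In this section $C$ and $c$ denote positive absolute constants, which may change from line to line.

**Theorem 1.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $L\ge1$ be an integer, $d=2^{2^L}$ and $0<\rho\le1$. Then there is a $(c_0\rho^2L^{-6})$-ism mapping $B:\Delta_d\to\ell_\infty^d$ such that*
$$\|B\mu-G\mu\|_\infty\le\rho,\quad\forall\mu\in\Delta_d .$$

**Proof.** We work with strictly positive $\mu\in\Delta_d$ and extend by continuity at the end. The parameters $\gamma,\kappa\in(0,1]$ are chosen in Step 5.

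*Step 1: Construction.* Put $N=2^L$, and regard $1,\dots,d$ as the ordered leaves of a binary tree of depth $N$. A *node* is identified with the interval of leaves below it.

A *range* is a dyadic interval $R=(a,b]\subset(0,N]$ of depths, with integer endpoints. The ranges form generations $\mathcal D_0,\dots,\mathcal D_L$, where $\mathcal D_i$ consists of $2^i$ ranges of equal length.

A *block* is a triple $(R,I,s)$, where $R=(a,b]$ is a range, $I$ is a node of depth $b$, and $s\in\{-,+\}$ is a side. Its *piece* $P$ consists of the leaves of the depth-$a$ ancestor of $I$ that lie to the left of $I$ if $s=-$, and to the right of $I$ if $s=+$. The piece may be empty. To the block we attach
$$u=\mu(I),\quad m=\mu(P),\quad r=\frac u{u+m},\quad e(\eta)=r\,\eta(P)-(1-r)\,\eta(I).$$

For a node $J$ with left child $J^-$ and right child $J^+$, put
$$e_J(\eta)=\frac{\mu(J^+)\eta(J^-)-\mu(J^-)\eta(J^+)}{\mu(J)} .$$
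Every pair of distinct leaves is separated at exactly one node, so $\langle G\mu,\eta\rangle=\sum_J\mu(J)e_J(\eta)$. Define
$$\langle G_\gamma\mu,\eta\rangle=\sum_J\mu(J)^{1+\gamma}e_J(\eta),\qquad\langle A\mu,\eta\rangle=-\sum_{\text{blocks}}u^{1+\gamma}e(\eta),\qquad B=G_\gamma+\kappa A .$$
We also use the following form and seminorm, which depend on $\mu$:
$$Q(\xi,\eta)=\sum_{\text{blocks}}u^\gamma e(\xi)e(\eta),\qquad|\eta|_\mu^2=\Big(\sum_i\eta_i\Big)^2+Q(\eta,\eta).$$

*Step 2: Size estimates.* We claim that, for every leaf $x$,
$$\|G_\gamma\mu-G\mu\|_\infty\le\gamma,\qquad\|A\mu\|_\infty\le4L,\qquad|\mathbf 1_x|_\mu^2\le9L/\gamma. \tag{7}$$
Let $I_j$ be the node of depth $j$ containing $x$, and put $u_j=\mu(I_j)$. The $x$-coordinate of $G_\gamma\mu-G\mu$ has modulus at most
$$\sum_{j<N}(1-u_j^\gamma)(u_j-u_{j+1})\le\int_0^1(1-t^\gamma)\,dt\le\gamma .$$

Now fix a generation and a side. Only two families of blocks can have $e(\mathbf 1_x)\ne0$.

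In the first family $x\in I$, so $e(\mathbf 1_x)=-(1-r)$. There is one such block for each range, and $1-r\le(u_a-u_b)/u_a$. Hence
$$\sum u^{1+\gamma}(1-r)\le1,\qquad\sum u^\gamma(1-r)^2\le\sum(u_a-u_b)u_a^{\gamma-1}\le\int_0^1t^{\gamma-1}dt=\frac1\gamma .$$

In the second family $x\in P$, so $e(\mathbf 1_x)=r$. Here $I\subset I_a\setminus I_b$. The nodes of these blocks are therefore pairwise disjoint, and they all lie on one side of $x$. List them by their distance from $x$, and let $t_l$ be the total mass of the first $l$ of them. Since $P\cup I$ is an interval containing $x$, the $l$-th block has $r\le(t_l-t_{l-1})/t_l$. Hence
$$\sum u^{1+\gamma}r\le1,\qquad\sum u^\gamma r^2\le\sum_l(t_l-t_{l-1})t_l^{\gamma-1}\le\frac1\gamma .$$

The two families contribute to $A\mu$ with opposite signs. There are $2(L+1)\le4L$ choices of generation and side, and (7) follows.

*Step 3: Derivatives.* Put
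$$H(\xi,\eta)=\sum_{\text{blocks}}u^\gamma\xi(I)\,e(\eta),\qquad H_0(\xi,\eta)=\sum_J\mu(J)^\gamma\xi(J)\,e_J(\eta).$$
The derivative of $r$ in the direction $\xi$ is $-e(\xi)/(u+m)$. We also have $e(\eta)=r\,\eta(P\cup I)-\eta(I)$ and
$$\xi(J^+)\eta(J^-)-\xi(J^-)\eta(J^+)=\xi(J)e_J(\eta)-\eta(J)e_J(\xi).$$
Differentiating at $\mu$ therefore gives
$$\begin{aligned}\langle A'\xi,\eta\rangle&=Q(\xi,\eta)+H(\eta,\xi)-(1+\gamma)H(\xi,\eta),\\ \langle G_\gamma'\xi,\eta\rangle&=(1+\gamma)H_0(\xi,\eta)-H_0(\eta,\xi).\end{aligned} \tag{8}$$

*Step 4: The bilinear estimate.* We show that there is an absolute constant $C_0\ge1$ such that, for all $\xi,\eta\in\mathbb R^d$,
$$|H_0(\xi,\eta)|\le C_0L\,|\xi|_\mu|\eta|_\mu,\qquad|H(\xi,\eta)|\le C_0L^2|\xi|_\mu|\eta|_\mu. \tag{9}$$

Fix a leaf $x$, with $I_j$ and $u_j$ as in Step 2. For $R=(a,b]$, let $P_R^s,m_R^s,r_R^s,e_R^s$ be the data of the block $(R,I_b,s)$. Put
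$$w_j(\eta)=\frac{\eta(I_j)}{u_j},\qquad\alpha_j=u_j^\gamma w_j(\xi),\qquad\pi_R=1-\frac{u_b}{u_a},$$
$$q_R(\eta)=u_b^{\gamma-1}\sum_se_R^s(\eta)^2,\qquad q(\eta)=w_0(\eta)^2+\sum_Rq_R(\eta).$$

Average over $x$ with the weights $\mu_x$. Each node is met with total weight equal to its mass. For $R\in\mathcal D_L$ we have $e_R^--e_R^+=e_{I_a}$, whichever child of $I_a$ contains $x$. So the averages of
$$q(\eta),\qquad\sum_{R,s}\alpha_be_R^s(\eta),\qquad\sum_{R\in\mathcal D_L}\alpha_a\big(e_R^-(\eta)-e_R^+(\eta)\big)$$
are $|\eta|_\mu^2$, $H(\xi,\eta)$ and $H_0(\xi,\eta)$, respectively. By the Cauchy–Schwarz inequality, it suffices to prove, for each leaf, each side $s$ and each $i$, that
$$\Big|\sum_{R\in\mathcal D_i}\alpha_be_R^s(\eta)\Big|+\Big|\sum_{R\in\mathcal D_L}\alpha_ae_R^s(\eta)\Big|\le CL\sqrt{q(\xi)q(\eta)}. \tag{10}$$

The definitions give
$$\frac{e_R^s(\eta)}{r_R^s}=\eta(P_R^s)-m_R^sw_b(\eta),\qquad1\le\frac1{r_R^s}\le\frac{u_a}{u_b}. \tag{11}$$
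Summed over the two sides, the first expression equals $u_a(w_a(\eta)-w_b(\eta))$. Thus, for every vector $\eta$,
$$u_b|w_a(\eta)-w_b(\eta)|\le|e_R^-(\eta)|+|e_R^+(\eta)|. \tag{12}$$

*(a) A Hardy inequality.* Put $h_j=u_j^{1+\gamma}w_j(\xi)^2$. Let $h_R=\max_{a\le j\le b}h_j$, attained at $j(R)$. Write $b(S)$ for the right endpoint of a range $S$.

The interval $(0,j]$ is a disjoint union of at most $L$ ranges. Applying (12) to $\xi$ on these ranges and using Cauchy–Schwarz, we get
$$h_j\le4L\,u_j\Big(w_0(\xi)^2+\sum_{S:\,b(S)\le j}\frac{q_S(\xi)}{u_{b(S)}}\Big).$$
For any depth $t$ and any generation,
$$\sum_{R\in\mathcal D_i:\ j(R)\ge t}\pi_Ru_{j(R)}\le2u_t .$$
Indeed, at most one of these ranges has $a<t$, and it contributes at most $u_t$. Each of the others contributes at most $u_a-u_b$. Interchanging the sums yields
$$h_N\le4L\,q(\xi),\qquad\sum_R\pi_Rh_R\le16L^2q(\xi). \tag{13}$$

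*(b) Comparison of generations.* Fix $s$ and abbreviate $e_R=e_R^s(\eta)$. If $R\notin\mathcal D_L$ has halves $R'=(a,t]$ and $R''=(t,b]$, put
$$\Theta_R=\alpha_te_{R'}+\alpha_be_{R''}-\alpha_be_R,\qquad\hat q_R=q_R+q_{R'}+q_{R''}.$$
If $R\in\mathcal D_L$, put $\Theta_R=(\alpha_a-\alpha_b)e_R$ and $\hat q_R=q_R$. We claim that
$$|\Theta_R|\le C\big(\pi_Rh_R+\hat q_R(\xi)\big)^{1/2}\,\hat q_R(\eta)^{1/2}. \tag{14}$$

Suppose first that $\pi_R\ge\frac12$. Each term of $\Theta_R$ has the form $\pm\alpha_je_S$, where $S$ is $R$ or one of its halves and $a\le j\le b(S)$. Since $|\alpha_j|=h_j^{1/2}u_j^{(\gamma-1)/2}$ and $u_j\ge u_{b(S)}$, we have $|\alpha_je_S|\le(h_Rq_S(\eta))^{1/2}$. This gives (14).

Suppose now that $\pi_R<\frac12$, so that $u_a/u_b\le1+2\pi_R\le2$. Put $\zeta=u_b^{(\gamma-1)/2}$. If $S$ is $R$ or one of its halves, then
$$|\alpha_b|\le\zeta h_R^{1/2},\qquad|e_S^\pm(\eta)|\le2\zeta^{-1}\hat q_R(\eta)^{1/2}.$$
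Let $j=a$ if $R\in\mathcal D_L$, and $j=t$ otherwise. By (12),
$$|\alpha_j-\alpha_b|\le u_j^\gamma|w_j(\xi)-w_b(\xi)|+(u_j^\gamma-u_b^\gamma)|w_b(\xi)|\le C\zeta\big(\hat q_R(\xi)^{1/2}+\pi_Rh_R^{1/2}\big).$$
This proves (14) for $R\in\mathcal D_L$.

For the other ranges, $P_R^s$ is the disjoint union of $P_{R'}^s$ and $P_{R''}^s$. So (11) gives
$$\frac{e_R}{r_R^s}=\frac{e_{R'}}{r_{R'}^s}+\frac{e_{R''}}{r_{R''}^s}+m_{R'}^s\big(w_t(\eta)-w_b(\eta)\big).$$
The three reciprocals lie in $[1,1+2\pi_R]$, and $m_{R'}^s\le2\pi_Ru_b$. Applying (12) to $R''$, we obtain
$$|e_{R'}+e_{R''}-e_R|\le C\pi_R\zeta^{-1}\hat q_R(\eta)^{1/2}.$$
Since $\Theta_R=(\alpha_t-\alpha_b)e_{R'}+\alpha_b(e_{R'}+e_{R''}-e_R)$, inequality (14) follows.

From (13), (14) and Cauchy–Schwarz,
$$\sum_R|\Theta_R|\le CL\sqrt{q(\xi)q(\eta)}.$$
Let $T_i=\sum_{R\in\mathcal D_i}\alpha_be_R$. Then $|T_0|\le\sqrt{h_Nq(\eta)}$, and $T_{i+1}-T_i=\sum_{R\in\mathcal D_i}\Theta_R$ for $i<L$. The second sum in (10) equals $T_L+\sum_{R\in\mathcal D_L}\Theta_R$. This proves (10), and hence (9).

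*Step 5: Choice of parameters.* Take
$$\kappa=\frac\rho{8L},\qquad\gamma=\frac\kappa{4C_0L}.$$
By (7), $\|B\mu-G\mu\|_\infty\le\rho$. Let $\sum_i\xi_i=0$. By (8) and (9),
$$\langle B'\xi,\xi\rangle=\kappa|\xi|_\mu^2+\gamma H_0(\xi,\xi)-\kappa\gamma H(\xi,\xi)\ge\frac\kappa2|\xi|_\mu^2 .$$
The same formulas give $|\langle B'\xi,\eta\rangle|\le CL|\xi|_\mu|\eta|_\mu$ for every $\eta$. Taking $\eta=\mathbf 1_x$ and using (7),
$$\|B'\xi\|_\infty^2\le\frac{CL^3}\gamma|\xi|_\mu^2\le\frac{CL^6}{\rho^2}\langle B'\xi,\xi\rangle .$$
Integrating along segments and applying Jensen's inequality, we see that $B$ is $(c_0\rho^2L^{-6})$-ism on the relative interior of $\Delta_d$. It is therefore Lipschitz there, and its continuous extension to $\Delta_d$ has both required properties. $\square$

We now describe the method. Let $M$ be as in (4) and $Z_0=\{x_0\}$. Stage $j$ is
$$\left\{\begin{array}{l}S_j=\text{the set of all means of }M\text{ points of }Z_j,\text{ repetitions allowed};\\ \text{query each new }y\in S_j,\text{ and call the answer }g_y;\\ \text{if some }z\in X\text{ has }\langle g_y,y-z\rangle>\varepsilon+\delta\text{ for all }y\in S_j,\text{ set }Z_{j+1}=Z_j\cup\{z\};\\ \text{otherwise stop.}\end{array}\right. \tag{15}$$
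When (15) stops, the convex set $\{(\langle g_y,y-z\rangle-\varepsilon-\delta)_{y\in S_j}:z\in X\}$ misses the open positive orthant. By separation, there are convex weights $\lambda_y$ with
$$\sum_y\lambda_y\langle g_y,y-z\rangle\le\varepsilon+\delta,\quad\forall z\in X. \tag{16}$$
The output is $\bar x=\sum_y\lambda_yy$.

**Theorem 2.** *Let $0<\varepsilon\le1$.*

*(i) Let $Y$ be any Banach space, let Assumption 1 hold, and let $\delta\ge0$. With any $\delta$-oracle, method (15) stops after at most $2^{2^{42/\varepsilon}}$ queries, and $\operatorname{gap}(\bar x)\le\varepsilon+2\delta$.*

*(ii) Let $Y$ have property (P), let $0<\delta\le\varepsilon$, and let $L\ge1$ be an integer with*
$$L^6\le2^{-20}c_0\,\delta^2/\varepsilon^3 .$$
*Then there is a simplex $X\subset Y$ with the following property. For every method that makes at most $2^{2^L}-2$ queries, there are a mapping $D$ satisfying Assumption 1 and a $\delta$-oracle for which the output has $\operatorname{gap}>\varepsilon$ with probability at least $9/10$.*

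**Proof.** (i) If stage $j$ adds a point $z$, then $\langle Dy,y-z\rangle>\varepsilon$ for all $y\in S_j$. By Lemma 2, fewer than $(M+1)^M$ stages add a point. The last set $Z_j$ thus has at most $(M+1)^M$ elements. The sets $S_j$ increase, so the number of queries is at most
$$(M+1)^{M^2}\le2^{M^3}\le2^{2^{42/\varepsilon}}.$$
By monotonicity and (16), for every $z\in X$,
$$\langle Dz,\bar x-z\rangle\le\sum_y\lambda_y\langle Dy,y-z\rangle\le\varepsilon+2\delta .$$

(ii) Put $d=2^{2^L}$, $\rho=\delta/(64\varepsilon)$ and $\lambda=4\varepsilon$, and take $B$ from Theorem 1. The hypothesis on $L$ says exactly that $\lambda\le c_0\rho^2L^{-6}/64$.

Fix an integer $p\ge10d/\rho$, and let $\Omega=\{1,\dots,p\}^{d-1}$. Choose $\theta\in\Omega$ uniformly at random. Let $\chi(\omega)$ be one plus the length of the longest common prefix of $\omega$ and $\theta$. Lemma 3 with $F=B$ gives a simplex $X$, independent of $\theta$, and a mapping $D$ satisfying Assumption 1.

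Let $\chi_t=\min(\chi,t+1)$, which depends only on $\theta_1,\dots,\theta_t$. For the $t$-th query $x^t$, the *proposed answer* is
$$g^t=\lambda\sum_\omega\Big(\sum_{\omega'}\operatorname{sgn}\big(\chi_t(\omega')-\chi_t(\omega)\big)f_{\omega'}(x^t)\Big)f_\omega .$$
The oracle returns $g^t$ if $\|g^t-Dx^t\|\le\delta$, and returns $Dx^t$ otherwise. It is thus a $\delta$-oracle.

Put $\beta_t=\sum_{\chi(\omega)>t}f_\omega(x^t)$. Replacing $\chi_t$ by $\chi$ changes each inner sum by at most $\beta_t$, and turns it into $(G\mu(x^t))_{\chi(\omega)}$. Hence
$$\|g^t-Dx^t\|\le8\lambda(\beta_t+\rho),$$
and this is at most $\delta$ whenever $\beta_t\le\rho$.

We may assume that the method makes exactly $d-2$ queries. Denote its output by $x^{d-1}$, and define $\beta_{d-1}$ by the same formula. Consider the auxiliary run in which the proposed answer is always returned. In this run, $x^t$ depends only on $\theta_1,\dots,\theta_{t-1}$ and on the randomness of the method. The condition $\chi(\omega)>t$ requires $\omega_t=\theta_t$, so $\mathbb E\beta_t\le1/p$.

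By Markov's inequality, with probability at least $9/10$ we have $\beta_t\le\rho$ for all $t\le d-1$. On this event the auxiliary run coincides with the actual run, and $\mu=\mu(x^{d-1})$ satisfies $\mu_d\le\rho$. Testing the Minty gap at the vertex $x_\theta$ gives
$$\operatorname{gap}(x^{d-1})\ge\lambda\langle B\mathbf 1_d,\mu-\mathbf 1_d\rangle\ge\lambda(1-\mu_d-2\rho)\ge\lambda(1-3\rho)>\varepsilon .$$
By averaging, some fixed $\theta$ gives this conclusion with probability at least $9/10$. $\square$

The minimum in (3) need not be attained in a general Banach space. In part (i) below we therefore allow any $z_n\in X$ with
$$\langle Dx_n,x_n-z_n\rangle\ge\tfrac12\operatorname{Gap}(x_n). \tag{17}$$
The points $x_n$ exist because a continuous VIP on a finite-dimensional compact convex set has a solution [1].

**Theorem 3.** *(i) Let $Y$ be any Banach space, let Assumption 1 hold, and let $\{x_n\}$ be generated by (3) with the relaxation (17). For $0<\varepsilon\le1$ there is $j<2^{2^{448/\varepsilon^2}}$ with $\operatorname{Gap}(x_j)\le\varepsilon$. Moreover, $\operatorname{Gap}(x_n)\to0$, and $\{Dx_n\}$ converges in norm.*

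*(ii) Let $Y$ have property (P), and let $L\ge1$ be an integer. There are a simplex $X\subset Y$, a mapping $D$ satisfying Assumption 1 and a point $x_0$ such that the exact iteration (3) is uniquely determined for $n\le2^{2^L}-2$, and $\operatorname{gap}(x_n)\ge cL^{-6}$ for all these $n$.*

**Proof.** (i) Apply Lemma 2 with $t=\varepsilon^2/16$ in place of $\varepsilon$, so that $M\le2^{224/\varepsilon^2}$. We obtain $j<(M+1)^M\le2^{M^2}$ and $y\in\operatorname{conv}Z_j$ with $\langle Dy,y-z\rangle\le t$ on $\operatorname{conv}Z_{j+1}$. Since $\langle Dx_j,x_j-y\rangle\le0$,
$$\|Dx_j-Dy\|^2\le\langle Dy,y-x_j\rangle\le t .$$
Consequently,
$$\tfrac12\operatorname{Gap}(x_j)\le\langle Dx_j,y-z_j\rangle\le t+\sqrt t\le\varepsilon/2 .$$
For $n\ge j$ we have $x_j\in\operatorname{conv}Z_n$. The same argument, with $x_j$ in place of $y$, gives $\|Dx_n-Dx_j\|^2\le\varepsilon$ and $\operatorname{Gap}(x_n)\le\varepsilon+\sqrt\varepsilon$. Both convergence statements follow.

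(ii) Take $B$ from Theorem 1 with $\rho=1/10$, and let $\sigma=c_0/(100L^6)$. Define $(K\mu)_i=\mu_i-\mu_{i-1}$, with $\mu_0=0$. Then
$$\langle K\xi,\xi\rangle=\tfrac12\|K\xi\|_2^2+\tfrac12\xi_d^2\ge\tfrac12\|K\xi\|_\infty^2 .$$
So $F=B+\frac14K$ is $(\sigma/2)$-ism. Apply Lemma 3 with $\Omega=\{1,\dots,d\}$, $\chi$ the identity and $\lambda=\sigma/128$. Identify $X$ with $\Delta_d$, and start at $x_0=\mathbf 1_1$.

Up to an error of at most $1/10$,
$$(F\mathbf 1_j)_i=\begin{cases}1,&i<j,\\ 1/4,&i=j,\\ -5/4,&i=j+1,\\ -1,&i>j+1.\end{cases}$$
Hence $\langle F\mathbf 1_j,\mu-\mathbf 1_j\rangle>0$ for every $\mu\ne\mathbf 1_j$ in the convex hull of the first $j$ vertices. By monotonicity, $\mathbf 1_j$ is the only solution on that face. For $j<d$, the only minimizer of $\langle F\mathbf 1_j,\cdot\rangle$ on $\Delta_d$ is $\mathbf 1_{j+1}$. Thus $x_n=\mathbf 1_{n+1}$ for $n\le d-1$. For $n\le d-2$,
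$$\operatorname{gap}(x_n)\ge\lambda\langle F\mathbf 1_d,\mathbf 1_{n+1}-\mathbf 1_d\rangle\ge\lambda/2 .\qquad\square$$

We record three consequences.

**Corollary 1.** *Let $Y$ have property (P), and fix $0<\vartheta\le\frac14$. Let $n(\varepsilon)$ be the least number of queries to a $\vartheta\varepsilon$-oracle that suffices, with probability at least $1/2$, to reach $\operatorname{gap}\le\varepsilon$ on all problems in $Y$ satisfying Assumption 1. For all sufficiently small $\varepsilon$,*
$$c\,\vartheta^{1/3}\varepsilon^{-1/6}\le\log_2\log_2n(\varepsilon)\le84/\varepsilon .$$

**Proof.** Use Theorem 2(i) with $\varepsilon/2$, and Theorem 2(ii) with the largest admissible $L$. $\square$

The iterated logarithm in Theorem 1 is the correct scale.

**Corollary 2.** *Let $d=2^{2^L}$ and $\sigma\le1$. If $B:\Delta_d\to\ell_\infty^d$ is $\sigma$-ism and $\|B\mu-G\mu\|_\infty\le\frac18$ on $\Delta_d$, then $\sigma\le C/L$.*

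**Proof.** Apply Lemma 3 in $\ell_1$, with $\chi$ the identity and $\lambda=\sigma/64$. If $\mu$ lies in the convex hull of the first $j<d$ vertices, then $\lambda\langle B\mu,\mu-\mathbf 1_{j+1}\rangle\ge3\lambda/4$. Lemma 2 with $\varepsilon=\lambda/2$ now forces $d\le(M+1)^M\le2^{M^2}$. Hence $L\le28/\varepsilon$. $\square$

The upper bound extends to the mixed case of (1).

**Corollary 3.** *Let Assumption 1 hold, let $\varphi:X\to[0,1]$ be a known convex function, and let $0<\varepsilon\le1$. At most $2^{2^{42/\varepsilon}}$ queries to a $\delta$-oracle yield $\bar x\in X$ with*
$$\langle Dz,\bar x-z\rangle+\varphi(\bar x)-\varphi(z)\le2\varepsilon+2\delta,\quad\forall z\in X .$$

**Proof.** Apply Theorem 2(i) to the set $\{(x,t):\varphi(x)\le t\le1\}\subset Y\oplus_\infty\mathbb R$ and the mapping $(x,t)\mapsto\frac12(Dx,1)$. Assumption 1 holds, and the oracle error is at most $\delta/2$. Test the Minty gap at $(z,\varphi(z))$. $\square$

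**Remark 2.** Theorem 2(ii) remains doubly exponential for $\delta=\varepsilon^\alpha$ with $1<\alpha<3/2$.

Its errors are also small in the relative sense. We have $(G\mu)_1-(G\mu)_d\ge1$ on $\Delta_d$, so $\|Dx\|\ge\lambda(1-2\rho)\ge\varepsilon$ in that construction. Every error is therefore at most $(\delta/\varepsilon)\|Dx\|$.

Finally, each hard instance uses only one finite biorthogonal system, and such a system exists in $\ell_p$ for $p>1$ close enough to $1$. The lower bounds therefore also apply to any guarantee for 2-uniformly convex, uniformly smooth spaces that is uniform over those spaces.

## 4. Numerical Example

**Example 1.** The mapping of Theorem 1 can be evaluated exactly at a vertex $\mathbf 1_j$. Only nodes containing $j$ contribute. For $i\ne j$, each generation has exactly one contributing block whose piece contains $i$. Hence
$$(B\mathbf 1_j)_j=0,\qquad(B\mathbf 1_j)_i=\operatorname{sgn}(j-i)-\kappa(L+1)\quad(i\ne j).$$
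Take $L=1$ and $\rho=1/10$, so that $d=4$ and $\kappa(L+1)=0.025$. Table 1 shows the run of (3) for $F=B+\frac14K$ on $\Delta_4$, before multiplication by $\lambda$.

**Table 1.** Exact iterates of simplicial decomposition.

| $n$ | $x_n$ | $Fx_n$ | $\operatorname{Gap}(x_n)$ |
|---|---|---|---|
| 0 | $\mathbf 1_1$ | $(0.25,\,-1.275,\,-1.025,\,-1.025)$ | 1.525 |
| 1 | $\mathbf 1_2$ | $(0.975,\,0.25,\,-1.275,\,-1.025)$ | 1.525 |
| 2 | $\mathbf 1_3$ | $(0.975,\,0.975,\,0.25,\,-1.275)$ | 1.525 |
| 3 | $\mathbf 1_4$ | $(0.975,\,0.975,\,0.975,\,0.25)$ | 0 |

For $L=2,3,4,5$, the iteration visits $16$, $256$, $65{,}536$ and $2^{32}$ vertices in the same way.

The values of $F$ between the vertices are what make the example work. Consider the affine mapping with the same vertex values, and the direction $\xi$ equal to $2/d$ on the left half of the leaves and $-2/d$ on the right half. The quadratic form of this mapping at $\xi$ is $O(1/d)$, while the image of $\xi$ under its linear part has norm $2-O(1/d)$. Its ism constant is therefore $O(1/d)$. By Theorem 1, that of $F$ is at least $c(\log_2\log_2d)^{-6}$.

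## 5. Conclusions

On bounded convex sets in any Banach space, inverse strongly monotone variational inequalities can be solved from inexact values, up to a Minty gap proportional to the error. A doubly exponential number of evaluations suffices. When the dual has no finite cotype and the adversarial error is a fixed fraction of the target accuracy, a doubly exponential number of feasible evaluations is also necessary. Simplicial decomposition has doubly exponential worst-case behavior even with exact data.

Three questions remain open: the exact exponent in Corollary 1, the complexity for errors between $2^{-14/\varepsilon}$ and $\varepsilon^{3/2}$, and whether the lower bound holds in $c_0$.
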